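# Collaborative Sleeping Bandits with a Dishonest Majority

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users of a recommender system can learn faster by sharing what they find, but some users lie, and different users are offered different items at different times. We study adversarial bandits with $m$ arms and $n$ users, in which each user's available arms change arbitrarily and any number of users may be dishonest. Awerbuch and Kleinberg left open collaboration under such restrictions. We give a polynomial-time protocol whose honest users, over $T$ pulls in total, have regret $\tilde O(\sqrt{(m+n)T})$ against each arm on the rounds where it is available. Learning alone gives $\tilde O(\sqrt{mnT})$. Our bound is optimal up to logarithmic factors. It requires the honest users' environment to be fixed in advance, and we show that this requirement cannot be dropped.

## 1 Introduction

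An online marketplace offers far more products than one customer can try. Customers can divide the exploration among themselves, but only by relying on reports from strangers, some of whom are shills. Awerbuch and Kleinberg [2] modeled this as an adversarial bandit problem with a public message board. They showed that honest users can profit from the board even as a minority.

In their model all users act in every round, can choose any arm, and belong to a few groups with identical expected losses. Among their open problems is the case in which users are confined to subsets of the arms, because the supply changes over time or because access differs between users. They also asked about asynchronous users and unequal tastes. We treat the three extensions together, with arbitrary arm sets and the standard per-arm regret of sleeping bandits.

Changing arm sets are the main difficulty. When all arms are always available, a user who finds one good arm lowers its regret against every arm at once. When they are not, a gain helps against arm $y$ only in rounds where $y$ is available. A user may then need many good arms, while it can afford to test few at a time. Moreover, a test that is free on average may be costly on exactly the rounds where $y$ is available.

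Our contributions are as follows.

- We show that regret $\Omega(\sqrt{(m+n)T})$ is unavoidable, and that $\Omega(\sqrt{mnT})$ is unavoidable if losses can react to a user's pulls (Proposition 3.1).
- We first study one user and a board that does not react (Section 4). The user discards candidates against which it has already gained enough, which it can verify without pulling them. It then samples the remaining candidates more densely. This serves almost all of the board while testing few arms per round (Theorem 4.2).
- We then give the full protocol (Section 5). It has regret $\tilde O(\sqrt{(m+n)T})$ for arbitrary arm sets, schedules and tastes (Theorem 5.2). Each user posts only $O(\log(mnT))$ arm names.

## 2 Related Work

**Collaboration with Dishonest Users.** The closest work is [2], whose bound assumes a fixed common arm set and grows faster than the square root of the horizon. Cesa-Bianchi et al. [5] obtain square-root rates when everyone is honest. Christiano [6] allows asynchronous users with arbitrary tastes and proves regret $O(\sqrt{(n+\log m)T})$ under full feedback. For contextual bandit feedback he expected the product of the numbers of users and actions to appear. Stochastic models with malicious agents are studied in [12, 13, 18]. Kwon et al. [12] prove a per-user cost polynomial in the number of actions, for comparators that choose a separate action in each of many contexts.

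**Sleeping Bandits.** Per-arm regret comes from the specialist framework [8, 4]. A single bandit learner can attain $\tilde O(\sqrt{mT})$ [15], so $n$ separate learners attain $\tilde O(\sqrt{mnT})$. We know of no better published bound for our setting. Kleinberg et al. [10] study the different benchmark of the best ranking of arms.

**Techniques.** Our doubling argument for the spread of a good recommendation descends from Awerbuch et al. [3]. Lemma 4.1 combines specialists with implicit exploration [14]. We stack online learners as in Streeter and Golovin [17], and improve accuracy in layers as in Peng and Zhang [16]. Lazy updates [9] and description-length bounds [7] control a feedback loop in our algorithm. As in Kleine Buening et al. [11], each untrusted report is tested against realized payoffs using its own separate statistic.

## 3 Collaborative Sleeping Bandits

There are $m\ge2$ arms, $n$ users and an unknown set $H$ of honest users. For each $i\in H$ and each step $t$, the environment fixes in advance an arm set $A_{t,i}\subseteq[m]$ and losses $\ell_{t,i}\in[0,1]^m$. An empty set means that the user is inactive. The losses of different users may be unrelated.

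> **Interaction Protocol.** In each step $t$:
> 1. Each active honest user $i$ reads the board and sees $A_{t,i}$.
> 2. It pulls some $a_{t,i}\in A_{t,i}$ and observes only $\ell_{t,i}(a_{t,i})$.
> 3. Users may post signed messages, which become visible at step $t+1$.

### 3.1 Dishonest Users and Regret

Dishonest users may collude, know all arm sets and losses, and react to the board. They do not see the coins or pulls of honest users. Let $T_H$ be the total number of honest pulls, and let $T\ge T_H$ be known. The regret against arm $y$ is
$$\mathrm{Reg}(H,y)=\mathbb E\sum_{i\in H}\ \sum_{t:\,y\in A_{t,i}}\big(\ell_{t,i}(a_{t,i})-\ell_{t,i}(y)\big).$$
A guarantee for $H$ also holds for every subset of $H$, since the other users may be regarded as dishonest.

### 3.2 The Limits of Collaboration

**Proposition 3.1.** *For every protocol:*

*(a) some instance has $\mathrm{Reg}(H,y)=\Omega(\min\{T,\sqrt{(m+n)T}\})$;*

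*(b) if $m\ge16$, $T\ge mn$, and a user's losses may depend on its past pulls, some instance has $\mathrm{Reg}(H,y)=\Omega(\sqrt{mnT})$.*

*Proof Sketch.* The dishonest users run the protocol on invented losses that make the board uninformative. See Appendix A.

**Conventions.** Let $\Lambda=\lceil C_0\ln(2mnT)\rceil$. The absolute constant $C_0$ is large enough that $\Lambda$ exceeds all numerical constants below, and that each polynomial in $m,n,T,\Lambda$ that occurs is at most $e^{\Lambda/4}$. A probability is *negligible* if it is at most $e^{-\Lambda/2}$.

We view the board as $N$ write-once *cells*, where $N$ is the least power of two with $N\ge m+n\Lambda$. Initially $m$ cells hold the $m$ arms. Each user owns $\Lambda$ further cells, which receive the first $\Lambda$ arm names that it posts. The arm in cell $c$ is $y_c$. A *pointer* is an independent, uniformly random cell, which may still be empty when drawn.

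## 4 Warm-Up: One User and a Board That Does Not React

Consider one user over at most $\tau\le T$ rounds. The arm sets $A_r$, the losses $\ell_r$, and the contents and filling times of the cells are fixed in advance.

A *policy* is a sequence of distributions $p_r$ on $A_r$, each determined before the pull of round $r$. For a set $Z$ of rounds, write
$$\Delta(p,p';Z)=\sum_{r\in Z}\big(\ell_r(p_r)-\ell_r(p'_r)\big).$$
Let $D_y=\{r:y\in A_r\}$. A *zone* is a set of the form $I$, $I\cap D_y$ or $I\setminus D_y$, where $I$ is an interval. There are polynomially many zones.

### 4.1 Combiners and Meters

The user runs several *components*, each with a fixed *rate*. In every round at most one component is selected, with probability equal to its rate, and it makes the pull. The selection and the pull use fresh *round coins*, independent of all pointers.

Fix an accuracy $g\in[1,\tau]$, and set $\varepsilon=5\Lambda/g$ and $q=\varepsilon^2\tau$.

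**Combiner.** A combiner has rate $\kappa q$ and at most $\kappa$ *options* per round, each a distribution on $A_r$. Its experts $e$ start with weights $W_e=\pi_e$, where $\sum_e\pi_e\le1$. In each round, expert $e$ gives a confidence $I_e\in[0,1]$ and an advice $\xi_e$, which is a mixture of the options. The output is
$$p=\frac{\sum_eW_eI_e\xi_e}{\sum_eW_eI_e}.$$
When selected, the combiner draws an option $a\sim p$, pulls from it and observes a loss $X$. It sets $\hat\ell(a)=X/(\kappa q\,p(a)+\varepsilon)$. All other estimates are zero. It then multiplies $W_e$ by $\exp(\varepsilon I_e\langle p-\xi_e,\hat\ell\rangle)$. If all confidences vanish, it follows the baseline specified below and does not update.

**Meter.** A meter has rate $q$ and compares two policies $p,p'$. When selected, it pulls from one of them by a fair coin. It records $2X/q$ if it used $p$, and $-2X/q$ otherwise. Its *reading* on $Z$ is the sum of its records in $Z$.

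**Lemma 4.1.** *(a) With probability at least $1-2e^{-\Lambda}$, every expert with $\pi_e\ge e^{-s\Lambda}$, $s\ge1$, satisfies $\sum_rI_{e,r}\big(\ell_r(p_r)-\ell_r(\xi_{e,r})\big)\le sg$.*

*(b) For each zone $Z$, with probability at least $1-2e^{-\Lambda}$, a meter's reading on $Z$ is within $g$ of $\Delta(p,p';Z)$.*

### 4.2 The Improvement Layer

A *layer* takes a baseline policy $b$, an accuracy $g$ and a power of two $K\le64\Lambda^2T$. Put $B=21\Lambda^3g$.

The layer consists of *blocks* $\nu=N,N/2,\dots,1$, of which there are at most $\Lambda$. In each round, block $\nu$ receives at most $\nu$ *awake* cells. For the first block, these are the filled cells whose arm is available. Within a block, let $L=N/\nu$ and let $U_c$ be the set of rounds in which $c$ is awake.

**Saturation.** Each block has an output policy $o$ and a meter comparing $b$ with $o$. Once the reading on $[1,r]\cap D_y$ reaches $2B$, arm $y$ is *saturated* in this block for all later rounds. An awake cell is *live* if its arm is not saturated in the block. Let $n_r$ be the number of live cells.

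**Crowded Rounds.** The block keeps a vector $h\in[0,1]^N$, initially all ones. Let $\hat n$ be the sum of $h$ over the awake cells. At the start of a round, while $|\hat n-n_r|>\nu/8$, it subtracts $\frac18\operatorname{sign}(\hat n-n_r)$ from each awake coordinate and clips to $[0,1]$. The round joins the set $E$ of *crowded* rounds if now $\hat n>3\nu/8$. Hence
$$n_r>\nu/4\ \text{ on }E,\qquad n_r\le\nu/2\ \text{ off }E.\tag{1}$$
Off $E$, the live cells become the awake cells of the next block. On $E$, no cells are passed on. All confidences below are zero off $E$, so all policies of the block equal $b$ there.

**Stages.** Let $b_0=b$, $S=\Lambda^4\min\{K,L\}$ and $d=\max\{1,L/K\}$. Each stage $k=1,\dots,S$ draws $d$ groups of $K$ pointers. If more than $\Lambda\max\{1,K/L\}$ of its pointers are awake in a round, the stage *overflows* and treats them all as asleep in that round.

Stage $k$ is a combiner with output $b_k$. Its options are $b$, $b_{k-1}$ and the arms of its awake pointers. It has two kinds of experts.

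- For each zone $Z$, one expert advises $b$ with confidence $1$ on $Z\cap E$. Its prior is $e^{-\Lambda}$.
- For each choice of $s\ge0$ groups, with one pointer and one zone per chosen group, one expert has confidence $1$ on $E$. It puts mass $1/\Lambda$ on each chosen pointer that is awake and whose zone contains the round. It puts the rest on $b_{k-1}$. Its prior is $e^{-(s+1)\Lambda}$.

The second kind of advice is valid, because either $d=1$ or at most $\Lambda$ pointers are treated as awake. The priors sum to at most $1$ by the choice of $\Lambda$.

**Output.** The policy $o$ comes from a combiner with options $b_0,\dots,b_S$. Its experts all have prior $e^{-\Lambda}$:

- for each zone $Z$, advice $b$ with confidence $1$ on $Z\cap E$;
- for each $k$, cell $c$ and zone $Z$, advice $b_k$ with confidence $1$ on $Z\cap E\cap U_c$;
- one *balancing expert*, with confidence $n_r/\nu$ on $E$ and advice $b+\frac{\nu}{4n_r}(b_S-b)$.

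The sets $E$ of different blocks are disjoint. The layer's output $b^+$ follows each block's $o$ on that block's $E$, and follows $b$ elsewhere. Counting options shows that the layer's total rate is at most $3\Lambda^6Kq$, which we assume is at most $1$.

### 4.3 Analysis of the Layer

Let $\sigma(y)$ be the last round in which $y$ is unsaturated in every block. Let $V_c$ be the set of rounds $r\le\sigma(y_c)$ in which $c$ is filled and $y_c$ is available. Call $c$ *flagged* if $\Delta(b^+,y_c;Z\cap V_c)\ge6\Lambda^2g$ for some zone $Z$.

**Theorem 4.2.** *Except with negligible probability:*

*(a) $\Delta(p,b;Z)\le\Lambda g$ for every zone $Z$, where $p$ is $b^+$ or the policy from which any component pulls;*

*(b) $\Delta(b,b^+;[1,r]\cap D_y)\ge B$ for every arm $y$ and every round $r>\sigma(y)$;*

*(c) at most $\Lambda N/K$ cells are flagged.*

*Proof Sketch.* If many cells were flagged, the stages would keep sampling them, and $b_S$ would gain a large amount over $b$ on $E$. The balancing expert passes this gain to the live cells. Each cell can receive only $O(B)$ before its arm saturates, which gives a contradiction. The set $E$ depends on the pointers, but it has a short description, so a union bound applies. See Appendix C.

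## 5 The Layered Audit Protocol

The layer serves most cells, but the comparator may occupy just one. We therefore let users find arms that beat their current policy and copy them into more cells.

A post reveals information about its author's pointers, and dishonest users can react to it. To remove this dependence, a user discards its whole state whenever it posts.

**Lives.** Each user divides its own pulls into epochs of lengths $1,2,4,\dots$. A *life* starts with fresh randomness at the beginning of each epoch and after each post. Let $\tau$ be the length of the current epoch. A user that has posted $\Lambda$ times stays silent and pulls arbitrarily.

**Layers.** Fix $\eta\in(0,1]$ and let $g_j=2^{-j}\tau$. Let $J$ be the largest $j\ge1$ with
$$g_j\ge\Lambda^{11}\eta\tau+1/\eta,$$
or $J=0$ if there is none. Let $Q_j=\lceil\eta g_j\rceil$, and let $K_j$ be the least power of two with $K_j\ge16\Lambda^2Q_j$.

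The policy $b^0$ pulls the first available arm. For $j=1,\dots,J$, layer $j$ has input $(b^{j-1},g_j,K_j)$ and output $b^j$. When no component is selected, the user pulls from $b^J$. Write $F_j=7\Lambda^2g_j$ and $B_j=3\Lambda F_j$.

**Auditors.** Layer $j$ also has $Q_j$ auditors. Each has its own pointer $c$, its own meter of accuracy $g_j$, and a level $u$, initially $1$. In rounds of $V_c$, the meter compares $b^j$ with $(1-u)b^j+u\,y_c$. In other rounds it pulls from $b^j$ and records zero.

An auditor works in phases. After each round, with $I$ the current phase so far:

1. If the reading on $I$, or on some $I\setminus D_y$, is at least $F_j$, the auditor *fires*. The user posts $y_c$ and the life ends.
2. Otherwise, if the reading on $I$ is at most $-3F_j$, the auditor halves $u$ and starts a new phase.

No other component uses the auditors' observations.

Since $K_j\le64\Lambda^2\eta g_j$, the total rate of layer $j$, including its auditors, is
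$$\rho_j\le6400\,\Lambda^{10}\eta\tau/g_j.\tag{2}$$
These rates sum to at most $1$. The protocol runs in polynomial time, because the weights of the second kind of stage expert factorize over the groups.

### 5.1 Regret Analysis of the Protocol

**Lemma 5.1.** *Suppose that an auditor's readings are within $g_j$ of the truth on all zones. Then:*

*(a) it fires only if its cell $c$ is flagged;*

*(b) it has fired by the end of any round $r$ with $\Delta(b^j,y_c;[1,r]\cap V_c)>2F_j$;*

*(c) the policy $p$ from which it pulls satisfies $\Delta(p,b^j;[1,r]\cap D_y)\le B_j$ for all $r$ and $y$.*

**Theorem 5.2.** *For every honest set $H$, every behavior of the other users and every arm $y$,*
$$\mathrm{Reg}(H,y)=O\!\left(\frac{\Lambda^5(m+n)}{\eta}+\Lambda^{14}\eta\,T_H\right).$$
*With $\eta=\min\{1,\sqrt{(m+n)/T}\}$ and Proposition 3.1(a), it follows that the minimax regret is*
$$\tilde\Theta\big(\min\{T,\sqrt{(m+n)T}\}\big).$$

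*Proof Sketch.* Each layer halves the regret bound against $y$, unless $y$ beats the layer's output before saturating. In that event the user posts $y$ with probability proportional to the number of cells that already hold $y$. This number can double only $\log_2N$ times. See Appendix D.

For example, suppose that $m=O(n)$, a constant fraction of users is honest, and each makes $\tau$ pulls. The average honest regret against any arm is then $\tilde O(\sqrt\tau)$, the rate of a two-armed bandit.

## 6 Discussion

In the worst case, an untrusted user costs about as much as one extra arm, even when arm sets vary arbitrarily across users and time. This answers the question of [2] on restricted arm sets for per-arm regret in oblivious environments.

**Limitations.** The logarithmic factors are large, and we have not optimized them. The bound depends on the total number of arms, and we do not know whether $m$ can be replaced by the size of the largest available set. The proof uses the privacy of honest pulls. It does not cover regret against rankings.

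## References

1. P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
2. B. Awerbuch, R. Kleinberg. Competitive collaborative learning. *COLT*, 2005; *JCSS*, 2008.
3. B. Awerbuch, B. Patt-Shamir, D. Peleg, M. Tuttle. Collaboration of untrusting peers with changing interests. *EC*, 2004.
4. A. Blum, Y. Mansour. From external to internal regret. *JMLR*, 2007.
5. N. Cesa-Bianchi, C. Gentile, Y. Mansour, A. Minora. Delay and cooperation in nonstochastic bandits. *COLT*, 2016.
6. P. Christiano. Collaborative prediction with expert advice. arXiv:1603.06265, 2016.
7. C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.
8. Y. Freund, R. Schapire, Y. Singer, M. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.
9. M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.
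10. R. Kleinberg, A. Niculescu-Mizil, Y. Sharma. Regret bounds for sleeping experts and bandits. *Machine Learning*, 2010.
11. T. Kleine Buening, A. Saha, C. Dimitrakakis, H. Xu. Strategic linear contextual bandits. arXiv:2406.00551, 2024.
12. J. Kwon, Y. Efroni, C. Caramanis, S. Mannor. Coordinated attacks against contextual bandits. *ICML*, 2022.
13. A. Mitra, A. Adibi, G. Pappas, H. Hassani. Collaborative linear bandits with adversarial agents. arXiv:2206.02834, 2022.
14. G. Neu. Explore no more. *NeurIPS*, 2015.
15. Q. Nguyen, N. Mehta. Near-optimal per-action regret bounds for sleeping bandits. *AISTATS*, 2024.
16. B. Peng, F. Zhang. Online prediction in sub-linear space. *SODA*, 2023.
17. M. Streeter, D. Golovin. An online algorithm for maximizing submodular functions. *NeurIPS*, 2008.
18. D. Vial, S. Shakkottai, R. Srikant. Robust multi-agent multi-armed bandits. arXiv:2007.03812, 2020.

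## A Proof of Proposition 3.1

**(a)** By [1, Theorem 5.1], for $k\ge2$ arms and $\tau$ rounds there is a distribution over loss sequences on which every algorithm has expected regret at least $\frac1{20}\min\{\sqrt{k\tau},\tau\}$. A single honest user therefore gives $\Omega(\min\{T,\sqrt{mT}\})$.

Next, give $n'=\min\{n,T\}$ users independent hard instances on arms $\{1,2\}$, each of length $\lfloor T/n'\rfloor$, and let them all run the protocol. Each user could simulate the others by itself. Their expected regrets against their own best arms thus sum to $\Omega(\sqrt{n'T})$.

For some realization of the instances and some $y\in\{1,2\}$, the users whose best arm is $y$ carry at least half of this amount. Declare the rest dishonest.

**(b)** Let all users run the protocol for $\tau=\lfloor T/n\rfloor\ge m$ rounds with all arms available. Give each user–arm pair a tape of independent fair bits. An arm's loss is the first unread bit on its tape, and a pull reads that bit.

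Choose $y$ uniformly and independently, and take an odd $M\in[8\tau/m,10\tau/m]$. Declare a user honest if most of the first $M$ bits on its $y$-tape are zero.

Condition on $y$ and the history, and consider a round in which user $i$ pulls an arm $a\ne y$. If the next $y$-bit is among the first $M$, then
$$\mathbb E\big[\mathbf 1\{i\in H\}(\ell(a)-\ell(y))\big]=\tfrac14\Pr(\text{the other }M-1\text{ bits are tied}).$$
Otherwise this expectation is zero.

The play is independent of $y$. So by Markov's inequality, user $i$ pulls $y$ at most $M/2$ times with probability at least $3/4$. By Kolmogorov's inequality, the centered partial sums of the first $\lfloor M/2\rfloor$ bits stay within $\sqrt M$ with probability at least $7/8$.

On both events, at least $\tau/2$ rounds have $a\ne y$ and conditional tie probability $\Omega(1/\sqrt M)$. The expected honest regret is therefore $\Omega(n\tau/\sqrt M)=\Omega(\sqrt{mnT})$. Fix tapes and an arm $y$ that attain it. ∎

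## B Proof of Lemma 4.1

All expectations are conditional on the past.

**(a)** Let $x_e=\varepsilon I_e\langle p-\xi_e,\hat\ell\rangle\in[-1,1]$ and $\Phi=\sum_eW_e$. The definition of $p$ gives $\sum_eW_ex_e=0$. Bounding a variance by a second moment and using Jensen's inequality gives $\sum_eW_ex_e^2\le\varepsilon^2\Phi\langle p,\hat\ell^{\,2}\rangle$. Also
$$\varepsilon^2\,\mathbb E\langle p,\hat\ell^{\,2}\rangle\le\varepsilon^2/q=1/\tau.$$
Since $e^x\le1+x+x^2$ on $[-1,1]$, the process $\Phi_re^{-r/\tau}$ is a supermartingale. With probability at least $1-e^{-\Lambda}$, all experts therefore satisfy
$$\textstyle\sum_rx_{e,r}\le\ln(1/\pi_e)+\Lambda+1.\tag{3}$$

If option $a$ is drawn, let $z=\varepsilon I_e\xi_e(a)X/(\kappa q\,p(a))$. If the combiner is not selected, let $z=0$. Then
$$\varepsilon I_e\langle\xi_e,\hat\ell\rangle\le\frac z{1+z}\le\ln(1+z).$$
With $w=\varepsilon I_e\langle p,\hat\ell\rangle\ge0$, this gives $e^{-x_e}\le(1+z)e^{-w}\le1+z-w+w^2/2$. Moreover,
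$$\mathbb Ez\le\varepsilon I_e\ell(\xi_e),\qquad \mathbb Ew\ge\varepsilon I_e\ell(p)-1/\tau,\qquad \mathbb Ew^2\le1/\tau.$$
Thus $\mathbb Ee^{-x_e}\le\exp\big(-\varepsilon I_e(\ell(p)-\ell(\xi_e))+1.5/\tau\big)$. By Markov's inequality, with probability at least $1-\pi_ee^{-\Lambda}$,
$$\varepsilon\sum_rI_{e,r}\big(\ell_r(p_r)-\ell_r(\xi_{e,r})\big)\le\sum_rx_{e,r}+\ln(1/\pi_e)+\Lambda+1.5.$$
Take a union bound over $e$ and apply (3). The right side is then at most $5s\Lambda=\varepsilon sg$.

**(b)** A record $Y$ has mean $\ell(p)-\ell(p')$, with $|Y|\le2/q$ and $\mathbb EY^2\le4/q$. For $\lambda=\pm\varepsilon/2$ we have $|\lambda Y|\le1$, so $\mathbb Ee^{\lambda Y}\le\exp(\lambda\mathbb EY+1/\tau)$. By Markov's inequality, the error exceeds $2(\Lambda+1)/\varepsilon\le g$ with probability at most $2e^{-\Lambda}$. ∎

## C Proof of Theorem 4.2

Given the pointers, all inputs to the components are predictable. So Lemma 4.1 applies to every component and zone, and we work on the event that its conclusions hold.

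**(a)** Every combiner has an expert advising $b$ on $Z\cap E$, so its output satisfies $\Delta(p,b;Z)\le g$. A block's meter pulls from $(b+o)/2$. For $b^+$, add the bounds of the at most $\Lambda$ blocks.

**(b)** A block in which $y$ first saturates has $\Delta(b,o;[1,\sigma(y)]\cap D_y)\ge2B-g$. It loses at most $g$ on $(\sigma(y),r]\cap D_y$. Each other block loses at most $g$ on $[1,r]\cap D_y$. The total is at least $2B-(\Lambda+1)g\ge B$.

**(c)** Fix a block. Call a cell $c$ *useful for stage $k$* if, for some zone $Z$,
$$\Delta(b_{k-1},y_c;Z\cap E\cap U_c)\ge5\Lambda g.$$
We show that some stage has fewer than $N/K$ useful cells.

*Step 1: $E$ has a short description.* Let $h^*(c)=0$ if $c$ holds an arm saturated in this block, and $h^*(c)=1$ otherwise. Initially $h=h^*$. Each coordinate of $h^*$ changes at most once, and each change raises $\|h-h^*\|_2^2$ by at most $1$. Each update of $h$ lowers this quantity by at least
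$$2\cdot\tfrac18\cdot\tfrac\nu8-\tfrac\nu{64}=\tfrac\nu{64}.$$
Hence there are at most $64L$ updates. Given the awake sets, the rounds and signs of these updates determine $E$. So $E$ belongs to a family $\mathcal E$ of at most $(2\tau+1)^{64L}$ sets, and this family depends only on the awake sets.

*Step 2: the pointers find useful cells.* Condition on all round coins and on the pointers of earlier blocks and layers. This fixes $b$, the awake sets and $\mathcal E$. The pointers of the present block remain independent and uniform.

The number of a stage's pointers that are awake in a round is binomial, with mean at most $\mu=\max\{1,K/L\}$. It exceeds $\Lambda\mu$ with probability at most $(e/\Lambda)^{\Lambda\mu}\le e^{-\Lambda}$. We may therefore assume that no stage ever overflows.

Now fix $E'\in\mathcal E$ and run the stages with $E'$ in place of $E$. In this run, the cells useful for stage $k$ depend only on the pointers of earlier stages. Call a group *successful* if it contains a useful cell, or if its stage has fewer than $N/K$ useful cells.

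Given all earlier groups, each group is successful with probability at least $1-1/e$. There are $Sd=\Lambda^4L$ groups. By the Azuma–Hoeffding inequality, fewer than half are successful with probability at most $e^{-\Lambda^4L/30}$.

A union bound over $\mathcal E$ covers the actual set $E$. So, except with probability $e^{-\Lambda}$, at least half of the groups are successful in the actual run.

*Step 3: many useful cells force a large gain.* Suppose that every stage has at least $N/K$ useful cells. Let $s_k$ be the number of groups of stage $k$ that contain one. Then $\sum_ks_k\ge\Lambda^4L/2$.

Consider the expert that chooses a useful pointer and its zone in each of these $s_k$ groups. By linearity, its advice gains at least $5s_kg$ over $b_{k-1}$ on $E$. Lemma 4.1 gives $\Delta(b_{k-1},b_k;E)\ge5s_kg-(s_k+1)g$. Summing over $k$, and using $S\le\Lambda^4L$,
$$\Delta(b,b_S;E)\ge2\Lambda^4Lg-Sg\ge\Lambda^4Lg.\tag{4}$$

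*Step 4: saturation limits the gain.* A round in $E$ is crowded in no earlier block. In such a round, $c$ is live exactly when it is filled and its arm is available and unsaturated in this and all earlier blocks. So the rounds of $E$ in which $c$ is live have the form $E\cap D_{y_c}\cap[r_0,r_1]$, with $y_c$ still unsaturated in round $r_1$.

The reading on $[1,r_1-1]\cap D_{y_c}$ is below $2B$, so $\Delta(b,o;[1,r_1]\cap D_{y_c})\le2B+g+1$. Also $\Delta(b,o;[1,r_0-1]\cap D_{y_c})\ge-g$, and $o=b$ off $E$. Hence $o$ gains at most $3B$ over $b$ on the crowded rounds in which $c$ is live. Summing over cells,
$$\sum_{r\in E}n_r\big(\ell_r(b)-\ell_r(o)\big)\le3NB.$$
Lemma 4.1, applied to the balancing expert, now gives
$$\tfrac14\Delta(b,b_S;E)\le\sum_{r\in E}\frac{n_r}\nu\big(\ell_r(b)-\ell_r(o)\big)+g\le3LB+g\le64\Lambda^3Lg.$$
This contradicts (4), since $\Lambda>256$. So some stage has fewer than $N/K$ useful cells.

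*Step 5: from blocks to the layer.* By (1), the last block has no live cell off its set $E$. Each round of $V_c$ is therefore crowded in exactly one block, and $c$ is awake there.

Let $c$ be flagged through a zone $Z$, which we may intersect with $[1,\sigma(y_c)]$. Then $Z\cap V_c$ is the disjoint union over blocks of the sets $Z\cap E\cap U_c$. In some block, therefore, $\Delta(o,y_c;Z\cap E\cap U_c)\ge6\Lambda g$.

That block's output combiner ensures $\Delta(o,b_{k-1};Z\cap E\cap U_c)\le g$ for every $k$. So $c$ is useful for all of its stages. Each block has fewer than $N/K$ such cells, which proves (c). ∎

## D Proofs of Lemma 5.1 and Theorem 5.2

### D.1 Proof of Lemma 5.1

We drop the subscript $j$. On a zone $Z$ inside one phase, the reading is within $g\le F$ of $u\,\Delta(b^j,y_c;Z\cap V_c)$. Call this quantity the true value.

**(a)** At firing, some zone has true value at least $F-g\ge6\Lambda^2g$. Since $u\le1$, the cell is flagged.

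**(b)** Suppose that the auditor has not fired and that $u=2^{-k}$. Each completed phase has true value at most $-2F$, and the current phase has true value at most $2F$. Dividing by the levels and summing,
$$\Delta(b^j,y_c;[1,r]\cap V_c)\le-2F(2^k-1)+2F\,2^k=2F.$$

**(c)** Let $I$ be a prefix of a phase. No threshold was reached before its last round, and one round changes a true value by at most $1$. So the true value is at least $-3F-g-1$ on $I$, and at most $F+g+1$ on $I\setminus D_y$. It is therefore at least $-8F$ on $I\cap D_y$.

The meter pulls from the midpoint of its two policies, so it loses at most $4F$ per phase on $D_y$. A phase can be completed only if $u\tau\ge2F$, so there are at most $\Lambda/2$ phases. The total loss is at most $2\Lambda F\le B$. ∎

### D.2 Proof of Theorem 5.2

Fix the arm $y$.

**Silent runs.** Fix one life of an honest user and condition on all randomness outside that life. Its *silent run* is the execution in which the user never posts again and the life continues to the end of its epoch. In this run, an auditor that fires simply stops testing and pulls from $b^j$ thereafter.

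Other users observe this user only through the board. The board in the silent run is therefore independent of the life's randomness, and Section 4 applies. The actual life agrees with its silent run through the step in which it posts.

Let $\mathcal L$ consist of the life's round coins and stage pointers. It determines all policies $b^j$ and all flagged cells of the silent run, and it is independent of the auditors' pointers.

Let $\mathcal G$ be the event that Theorem 4.2 holds in every layer. It is determined by $\mathcal L$. Let $\mathcal G'$ be the event that all auditors' readings are accurate. Both events fail with negligible probability.

Given $\mathcal L$, on $\mathcal G$, the probability that some auditor points to a flagged cell of its layer is at most
$$\sum_jQ_j\Lambda/K_j\le1/16.\tag{5}$$
By Lemma 5.1(a), a life thus posts with conditional probability at most $1/8$. This has three consequences.

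- Each epoch contains at most $8/7$ lives in expectation. So the expected sum of $\tau$ over all honest lives is $O(T_H)$.
- Each user has at most $2\Lambda$ lives, since it has at most $\Lambda$ epochs and $\Lambda$ posts.
- A user posts $\Lambda$ times with probability at most $2^{2\Lambda}8^{-\Lambda}$, which is negligible.

All negligible events together add $O(1)$ to the regret.

**Failures.** In the silent run, let $R_j(r)=\Delta(b^j,y;[1,r]\cap D_y)$. Let $t_r$ be the step at which round $r$ takes place, and let $w(t)\ge1$ be the number of cells that visibly hold $y$ at step $t$.

For layer $j$ and $v=-1,0,\dots,\log_2N$, let $r_v$ be the number of rounds $r\le\sigma(y)$ with $w(t_r)<2^{v+1}$. These rounds form a prefix. Put $M_v=\max_{0\le r\le r_v}R_j(r)$, so that $M_{-1}=0$. Layer $j$ *fails at* $v\ge0$ if
$$M_v>M_{v-1}+2F_j+1.$$
If it fails at no $v$, then $R_j(r)\le\Lambda(2F_j+1)\le B_j$ for all $r\le\sigma(y)$.

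**Regret of one life.** Work on $\mathcal G\cap\mathcal G'$, and let $e_j=(\max_rR_j(r)-B_j)_+$. We have $e_0=0$, because $B_0\ge\tau$.

For $r>\sigma(y)$, Theorem 4.2(b) and $B_{j-1}=2B_j$ give
$$R_j(r)\le R_{j-1}(r)-B_j\le B_j+e_{j-1}.$$
Thus $e_j\le e_{j-1}$ if layer $j$ does not fail. In all cases, Theorem 4.2(a) gives $e_j\le e_{j-1}+2B_j$. So every $e_j$ is at most
$$X=\sum_j2B_j\,\mathbf 1\{\text{layer }j\text{ fails at some }v\}.$$

By Theorem 4.2(a) and Lemma 5.1(c), each component of layer $j$ pulls from a policy with regret at most $3B_j+X$ against $y$ on every prefix. The user's policy is a fixed convex combination of these policies and $b^J$. By (2), its regret on every prefix is at most
$$X+B_J+\sum_j3\rho_jB_j=X+O\big(\Lambda^{14}\eta\tau+\Lambda^3/\eta\big).\tag{6}$$
The actual life ends at a stopping time. Its expected regret is therefore bounded by the expectation of (6) on $\mathcal G\cap\mathcal G'$, plus a negligible contribution.

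**Failures spread the arm.** Call a post of $y$ at step $t$ *$v$-early* if at most $2^{v+1}$ cells hold $y$ at step $t+1$ of the actual execution. Every execution has at most $2^{v+1}$ such posts.

Suppose that layer $j$ fails at $v$. Then some $r\in(r_{v-1},r_v]$ has $R_j(r-1)>M_{v-1}+2F_j$. The first $2^v$ cells to hold $y$ are visible by round $r_{v-1}+1$. Each such cell $c$ therefore satisfies
$$\Delta(b^j,y;[1,r-1]\cap V_c)\ge R_j(r-1)-M_{v-1}>2F_j.$$

By Lemma 5.1(b), on $\mathcal G'$ an auditor of layer $j$ that points to $c$ fires at some step $t<t_r$. If no other auditor points to a flagged cell, it is the only auditor to fire, so the actual life posts $y$ at step $t$.

At step $t+1$, the actual board equals the silent board together with this post. Since $w(t+1)\le w(t_r)<2^{v+1}$, the post is $v$-early.

Given $\mathcal L$, on $\mathcal G$, this pattern of pointers has probability at least $\frac{15}{16}\cdot\frac{2^v}N$ for each auditor of layer $j$, by independence and (5). On $\mathcal G'$, these events are disjoint across all auditors of the failing layers, because each identifies the unique auditor that fires.

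Sum over honest lives, and bound the total effect of $\mathcal G'$ failing by $1/2$. This gives
$$2^{v+1}\ \ge\ \frac{15}{16}\cdot\frac{2^v}N\sum_{\text{lives}}\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_jQ_j\mathbf 1\{\text{layer }j\text{ fails at }v\}\Big]-\frac12.$$
The sum over lives is therefore at most $3N$. There are at most $\Lambda$ values of $v$, and $B_j\le21\Lambda^3Q_j/\eta$. Hence
$$\sum_{\text{lives}}\mathbb E[\mathbf 1_{\mathcal G}X]\le126\,\Lambda^4N/\eta.$$

Finally, sum (6) over the at most $2\Lambda n$ honest lives and use $N\le2(m+n\Lambda)$. We obtain
$$\mathrm{Reg}(H,y)=O\big(\Lambda^5(m+n)/\eta+\Lambda^{14}\eta\,T_H\big).\qquad∎$$
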